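# On the limits of spike and slab empirical Bayes multiple testing: t-statistics and bounded likelihood ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castillo and Roquain proved that spike and slab $\ell$-value and $q$-value procedures, with a maximum likelihood weight, control the false discovery rate (FDR) uniformly over polynomially sparse Gaussian sequences. We show how far this extends when the likelihood ratios are bounded. Let $s_n\to\infty$ be a polynomial sparsity bound and fix the nominal level. For $t$-statistics with $\nu_n\ge3$ degrees of freedom and the quasi-Cauchy slab, we find the asymptotic worst-case FDR of both procedures. Control holds above $\nu_n\approx2\log s_n/\log\log s_n$, and below this threshold the worst-case FDR tends to one. For fixed degrees of freedom, and for Laplace noise, we show that changing the slab has a price. Any slab that stays separated from the null and keeps the worst-case FDR bounded away from one loses a factor of order $\log s_n/\log\log s_n$ in likelihood ratio against the Benjamini–Hochberg procedure. The constant in this lower bound is attained by a quasi-Bayesian slab depending on $s_n$.

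**Keywords:** false discovery rate, empirical Bayes, sparsity, $t$-statistics, lower bounds.

## 1. Introduction

### 1.1. Context

A standard Bayesian way to test many hypotheses is to put a spike and slab prior on the effects, fit its weight by marginal maximum likelihood [10], and threshold a posterior probability of the null at a level $t$. Castillo and Roquain [7] gave this recipe a frequentist justification in the Gaussian sequence model. For heavy-tailed slabs and $t\le3/4$, uniformly over polynomially sparse vectors, the FDR of the $\ell$-value procedure tends to zero and that of the $q$-value procedure is at most $Ct\log(1/t)$. Both procedures also detect signals down to the first-order optimal boundary.

They trace this to an agreement between the score equation and the ratio defining the FDR, and suggest that the agreement belongs to a more general theory. Here we determine its limits in one of the closest models of practical interest: Gaussian data in which each coordinate has its own unknown variance.

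### 1.2. Setting

We observe independent statistics $X_i\sim P_{\theta_i}$, $1\le i\le n$, and test $\theta_i=0$ for every $i$. The vector $\theta$ lies in the set $\ell_0[s_n]$ of vectors with at most $s_n$ nonzero entries. Throughout,
$$s_n\to\infty,\qquad s_n\le n^{\upsilon}\ \text{ for some fixed }\upsilon\in(0,1),\tag{1}$$
and the level $t\in(0,1)$ is fixed. We have two main examples.

* **Student model.** Coordinate $i$ has $\nu+1$ independent Gaussian replicates with mean $m_i$ and unknown variance $\sigma_i^2$. Then $X_i$ is their $t$-statistic, which is noncentral Student with $\nu$ degrees of freedom and parameter $\theta_i=\sqrt{\nu+1}\,m_i/\sigma_i$.
* **Laplace model.** Here $X_i=\theta_i+\varepsilon_i$, where $\varepsilon_i$ has density $e^{-|x|}/2$.

The procedures always use the exact distributions $P_\mu$. None of the failures below comes from a misspecified null.

### 1.3. Aim and results of the paper

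We ask whether uniform FDR control survives in these models and, if it does not, whether a better slab restores it. Under (1), we obtain the following answers.

* Theorem 1 gives the asymptotic worst-case FDR in the Student model with the quasi-Cauchy slab, for every sequence $\nu_n\ge3$. It is an explicit function of $\sqrt{\nu_n/e}\;s_n^{-1/\nu_n}$. For fixed $\nu\ge3$ it tends to one, however small $t$ is. The same formula holds for the prior of the default Bayesian $t$-test when $\nu_n=o(\log n)$.
* Theorem 2 gives a second formula, for slabs that are very heavy relative to the noise. In the Laplace model with a Cauchy slab and $s_n=\lfloor n^\upsilon\rfloor$, the worst-case FDR of the $q$-value procedure tends to $\max(t,\upsilon)$.
* Theorem 3 is a lower bound over all slabs separated from the null, including slabs that depend on $n$. It applies to the Student model with fixed $\nu\ge3$ and to the Laplace model. It gives, with a sharp constant, the signal strength that these procedures need once their worst-case FDR is at most $\alpha<1$.

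### 1.4. Organisation of the paper

Section 2 defines the procedures, Section 3 states the results and Section 4 discusses them. Section 5 collects tools, including two general FDR bounds. Section 6 contains the main proofs.

### 1.5. Notation

We write $Z$ for a standard normal variable, $\phi$ for its density, $\overline\Phi$ for its upper tail and $\|Z\|_\nu=(E|Z|^\nu)^{1/\nu}$. We set $\tau=t/(1-t)$. The index $n$ is often dropped, as in $s=s_n$. Positive constants $c,C$ do not depend on $n$. Integrals without limits are over $(0,1)$. "With high probability" means with probability tending to one.

### 1.6. Relation to earlier work

The closest work is [7]. We borrow from it, and from [10], the analysis of the estimated weight through the sign of the score.

In the Gaussian model, Abraham, Castillo and Roquain obtained FDR convergence rates for strong signals [1] and sharp minimaxity of the $\ell$-value procedure [2]. Related guarantees exist for the horseshoe prior [3] and for binomial data [12]. To our knowledge, the worst-case FDR of these procedures had not been determined for $t$-statistics or Laplace noise, and no lower bound over all slabs was known.

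Chi [8] showed that bounded likelihood ratios create a critical level below which the Benjamini–Hochberg (BH) procedure [5] has no power. Our examples use the same boundedness, but the empirical Bayes procedures respond by making false discoveries. Battey, McCullagh and Xiang [4] used regular variation to study the estimated weight under the global null.

Lu and Stephens [11] report numerically that a naive treatment of estimated standard errors can make empirical Bayes testing liberal. Ignatiadis and Roquain [9] construct valid procedures from moderated $t$-statistics. Both works pool variances across coordinates, which the procedures studied here do not.

## 2. Preliminaries

### 2.1. Error rates

For a procedure $\varphi$, the false discovery proportion FDP is the number of false rejections divided by the number of rejections, with $0/0=0$. Its mean is $\mathrm{FDR}(\theta,\varphi)$. The false negative rate $\mathrm{FNR}(\theta,\varphi)$ is the expected fraction of nonzero coordinates that are not rejected. We set
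$$\overline{\mathrm{FDR}}_n(\varphi)=\sup_{\theta\in\ell_0[s_n]}\mathrm{FDR}(\theta,\varphi).$$

### 2.2. Assumptions on the model

Let $p_i$ be the two-sided $p$-value of $X_i$. When $\theta_i=\mu$, denote its density by $h_\mu$ and its distribution function by $H_\mu$, so that $h_0=1$. A model, possibly depending on $n$, is **monotone** if every $h_\mu$ is nonincreasing.

A monotone model that does not depend on $n$ is **saturating** if two further conditions hold.

* The maximal likelihood ratio $M(\mu)=h_\mu(0+)$ is a finite continuous function of $|\mu|$ increasing to infinity, and $H_\mu(x)$ is a nondecreasing function of $|\mu|$.
* As $|\mu|\to\infty$,
$$\frac{h_\mu(x)}{M(\mu)}\to1\ \text{ if }xM(\mu)\to0,\qquad H_\mu(x)\to1\ \text{ if }xM(\mu)\to\infty.\tag{2}$$

We check in Section 5.5 that the Student model with fixed $\nu\ge3$ is saturating, with $M(\mu)=E|\mu+Z|^\nu/E|Z|^\nu$. So is the Laplace model, with $M(\mu)=\cosh\mu$.

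### 2.3. Slabs, $\ell$-values and $q$-values

Under the prior $(1-w)\delta_0+w\gamma$, a $p$-value has density $1-w+wf$, where $f=\int_{\mathbb R} h_\mu\,\gamma(d\mu)$. The procedures depend on $\gamma$ only through $f$.

We therefore call **slab** any positive, continuous, nonincreasing density $f$ on $(0,1)$, and write $F$ for its distribution function. A slab may depend on $n$. As in [7], a slab that is specified directly, without a prior $\gamma$, is called quasi-Bayesian.

Let $\hat w$ be the smallest maximiser over $[1/n,1]$ of $\sum_i\log(1-w+wf(p_i))$. The procedures $\varphi^\ell$ and $\varphi^q$ reject hypothesis $i$ when, respectively,
$$\frac{1-\hat w}{1-\hat w+\hat wf(p_i)}\le t,\qquad\qquad \frac{(1-\hat w)p_i}{(1-\hat w)p_i+\hat wF(p_i)}\le t.$$
In the Gaussian model these are the algorithms EBayesL and EBayesq of [7].

For the Student model we single out two priors.

* **(QC)** The quasi-Cauchy slab used in [7], defined by $\mu\mid U\sim\mathcal N(0,U^{-2}-1)$ with $U$ uniform on $(0,1)$.
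* **(JZS)** The Cauchy slab of scale $\sqrt{\nu+1}$. This is the standard Cauchy prior on $m_i/\sigma_i$ of the Jeffreys–Zellner–Siow $t$-test [14].

## 3. Main results

For $z>0$ let
$$\Psi(z)=\frac{\overline\Phi(z)}{\overline\Phi(z)+z\phi(z)}.$$
This function decreases from $\Psi(0)=1$ to $\Psi(\infty)=0$.

**Theorem 1.** *Assume (1) and consider the Student model with $\nu_n\ge3$. Use the slab (QC), or use (JZS) and assume $\nu_n=o(\log n)$. Put $z_n=\sqrt{\nu_n/e}\;s_n^{-1/\nu_n}$. Then*
$$\overline{\mathrm{FDR}}_n(\varphi^\ell)=\Psi(z_n)+o(1),\qquad \overline{\mathrm{FDR}}_n(\varphi^q)=\max\{t,\Psi(z_n)\}+o(1).$$

The quantity $\log z_n=\frac12\log\nu_n-\frac12-(\log s_n)/\nu_n$ is increasing in $\nu_n$. Evaluating it near its zero gives a sharp threshold.

**Corollary 1.** *In the setting of Theorem 1, let $\nu_n^*=2\log s_n/\log\log s_n$ and $\epsilon\in(0,1)$.*

* *If $\nu_n\ge(1+\epsilon)\nu_n^*$, the worst-case FDRs of $\varphi^\ell$ and $\varphi^q$ tend to $0$ and $t$.*
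* *If $\nu_n\le(1-\epsilon)\nu_n^*$, both tend to $1$.*

One may hope to avoid the failure by using a heavier slab. The next result shows how heavy it must be within a regularly varying class.

**Theorem 2.** *Assume (1). Let $f$ be a fixed slab that is regularly varying with index $-1$ at $0$, and put $\Delta_n=1-F(1/n)/F(s_n/n)$. In every saturating model,*
$$\overline{\mathrm{FDR}}_n(\varphi^\ell)=\Delta_n+o(1),\qquad \overline{\mathrm{FDR}}_n(\varphi^q)=\max\{t,\Delta_n\}+o(1).$$
*The corresponding upper bounds hold in every monotone model.*

In the Laplace model, a Cauchy prior gives $|X_i|$ a marginal density equivalent to $c/y^2$. Since $p_i=e^{-|X_i|}$, we get $f(x)\sim c/(x\log^2x)$ and $F(x)\sim c/\log(1/x)$. Hence
$$\Delta_n=\frac{\log s_n}{\log n}+o(1),$$
so the worst-case FDR of $\varphi^\ell$ is asymptotically the sparsity exponent.

By contrast, the quasi-Bayesian slab
$$F_*(x)=\frac{\log3}{\log(3+\log(1/x))}$$
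has $\Delta_n\to0$. Under (1), it restores asymptotic FDR control in every monotone model.

Control has a cost in power. Let $\mathcal L_0[k;a]$ be the set of vectors with exactly $k$ nonzero entries, each satisfying $M(\theta_i)\ge an/k$. Define
$$\overline{\mathrm{FNR}}_n(\varphi;a)=\max_{\log s_n\le k\le s_n}\ \sup_{\theta\in\mathcal L_0[k;a]}\mathrm{FNR}(\theta,\varphi).$$

The BH procedure at level $t$ has FDR at most $t$ [5]. In a saturating model it has $\overline{\mathrm{FNR}}_n\to0$ as soon as $a=a_n\to\infty$. Indeed, by (2), all but $o_P(k)$ of the signals then have $p_i\le tk/(2n)$, and BH rejects all such $p$-values once there are $k/2$ of them.

**Theorem 3.** *Assume (1) and consider a saturating model. Let $\alpha,\epsilon\in(0,1)$ and*
$$a_n^*=\frac1{\log\frac1{1-\alpha}}\cdot\frac{\log s_n}{\log\log s_n}.$$

*(i) Let $(f_n)$ be any sequence of slabs with $\liminf\int|f_n-1|>0$, and let $\varphi$ be $\varphi^\ell$ or $\varphi^q$. If $\limsup\overline{\mathrm{FDR}}_n(\varphi)\le\alpha$, then*
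$$\overline{\mathrm{FNR}}_n\big(\varphi;(1-\epsilon)a_n^*\big)\to1.$$

*(ii) Let $t\le\alpha$ and $\kappa_n=\log\frac1{1-\alpha}\big/\log s_n$. For large $n$, the function $F_n(x)=x^{\kappa_n}F_*(x)$ defines a slab, and with this slab*
$$\limsup\overline{\mathrm{FDR}}_n(\varphi^q)\le\alpha,\qquad \overline{\mathrm{FNR}}_n\big(\varphi^q;(1+\epsilon)a_n^*\big)\to0.$$

In the Student model with fixed $\nu\ge3$, BH finds $k$ signals whenever their size is of larger order than $(n/k)^{1/\nu}$. A procedure covered by (i) misses, for some $k$, almost all signals of a size of order $(a_n^*n/k)^{1/\nu}$. The slab in (ii) is a modification of the beta alternative of Pounds and Morris [13].

## 4. Discussion

The Gaussian theory of [7] delivers uniform FDR control and optimal detection from one prior. Theorem 1 shows that the first property survives studentisation when there are enough replicates. The required number is governed by $s_n$, not by $n$. Theorem 3 shows that with a fixed number of replicates, no slab separated from the null gives both uniform control and the power of BH.

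Our results are asymptotic, and we give no rates for the $o(1)$ terms. They concern a weight fitted by maximum likelihood and a slab chosen before seeing the data. Procedures that estimate the slab, or that pool variances as in [9, 11], are outside their scope. We do not know whether the constant in Theorem 3(ii) can be attained by a slab of the form $\int h_\mu\,\gamma(d\mu)$, or without knowing $s_n$.

## 5. Preliminaries for the proofs

From now on the model is monotone and (1) holds. To bound a supremum over $\ell_0[s_n]$, we consider an arbitrary sequence $\theta\in\ell_0[s_n]$, and we pass to subsequences freely. The number of nulls is $n_0\sim n$.

### 5.1. Thresholds and the score

Define $w(x)$ by $w(x)/(1-w(x))=u(x)$, where
$$u(x)=\frac1{\tau f(x)}\ \text{ for }\varphi^\ell,\qquad u(x)=\frac x{\tau F(x)}\ \text{ for }\varphi^q.$$
In both cases $u$ is continuous and nondecreasing, and
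$$u(x)\ge\frac x{\tau F(x)}\ge\frac x\tau.\tag{3}$$
Each procedure rejects the $p_i\le T$, where the threshold $T$ satisfies $T\ge x$ if and only if $\hat w\ge w(x)$. The threshold of $\varphi^q$ is at least that of $\varphi^\ell$.

The score is
$$\mathcal S(w)=\sum_i\beta_w(p_i),\qquad \beta_w=\frac{f-1}{1+w(f-1)}\le\min\{f-1,\,1/w\}.$$
The function $\beta_w(p)$ is nonincreasing in both $w$ and $p$. Consequently:

* $\mathcal S(w)>0$ implies $\hat w\ge w$;
* $\mathcal S(w)<0$ and $w>1/n$ imply $\hat w<w$;
* $\hat w>1/n$ implies $\mathcal S(w)\ge0$ for all $w\le\hat w$.

Set $\tilde m(w)=-\int\beta_w=w\int(f-1)^2/(1+w(f-1))$. For $w\le1/2$,
$$\beta_w\ge-2,\qquad \int\beta_w^2\le\frac{2\tilde m(w)}w,\qquad \tilde m(w)\ge w\Big(\int|f-1|\Big)^2.\tag{4}$$
The last inequality is Cauchy–Schwarz.

**Lemma 1.** *If $\liminf\int|f-1|>0$, then $\hat w\to0$ and $T\to0$ in probability.*

*Proof.* For fixed $w\le1/2$ we have $\mathcal S(w)\le-n_0\tilde m(w)+s/w+O_P(\sqrt n)$. By (4) this is negative with high probability. The claim on $T$ follows from (3). ∎

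### 5.2. Counting small $p$-values

Let $R(x)$ be the number of $p_i\le x$, and $V(x)$ the number of nulls among them. Put $\rho(x)=ER(x)$ and $r(x)=\rho(x)/(nx)$. The function $\rho$ is concave, so $r$ is nonincreasing and $r\ge1$.

**Lemma 2.** *We have $\sup_x|R(x)-\rho(x)|/(1+\rho(x))^{3/4}=O_P(1)$, and the same holds for $V$ and its mean. If $nx_n\to\infty$, then uniformly in $x\ge x_n$,*
$$V(x)/R(x)=(1+o_P(1))/r(x).\tag{5}$$

*Proof.* Consider the points where $\rho=j^4$, $j\ge1$. By Chebyshev's inequality, $|R-\rho|\le Kj^3$ at all of them, except with probability at most $K^{-2}\sum_j j^{-2}$. Also $R=\rho$ at $0$ and $1$. Between consecutive points, use monotonicity and $(j+1)^4-j^4\le4(j+1)^3$. The same argument applies to $V$, and (5) follows. ∎

### 5.3. Slowly varying slabs

Let $\eta(x)=xf(x)/F(x)$. We say that the sequence of slabs satisfies **(SV)** if $\eta(x_n)\to0$ for every sequence $x_n\to0$.

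**Lemma 3.** *Under (SV), $\liminf\int|f-1|>0$. Moreover, along every sequence $x\to0$,*
$$F(x)\ge x^{o(1)},\qquad \int_x^1p^{-1/4}f(p)\,dp=o\big(x^{-1/4}F(x)\big),\qquad \int_x^1f^2=o\big(F(x)^2/x\big).$$

*Proof.* Let $0<\delta<1/8$. By (SV) there is $x_0>0$ such that $\eta\le\delta$ on $(0,x_0]$ for all large $n$. Hence $F(p)\le F(x)(p/x)^\delta$ for $x\le p\le x_0$. In particular $F(x)\ge x_0x^\delta$. So $F(x)-x$ is bounded away from zero at some fixed $x$, and the first two claims follow.

For the integrals, use $f(p)\le\delta F(x)x^{-\delta}p^{\delta-1}$ on $[x,x_0]$ and $f\le1/x_0$ on $[x_0,1)$. They are at most $8\delta x^{-1/4}F(x)+O(1)$ and $2\delta^2F(x)^2/x+O(1)$. The $O(1)$ terms are negligible because $F(x)\ge x_0x^\delta$, and $\delta$ is arbitrary. ∎

### 5.4. Two general bounds

**Proposition 1.** *Assume (SV) and $F(1/n)\to0$. Let $\Lambda\in[0,\infty)$. Suppose that for all sequences $\mu=\mu_n$ and $x\to0$ with $nx\ge1$,*
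$$\frac1{F(x)}\int_x^1fh_\mu\le\Lambda h_\mu(x)+o\big(h_\mu(x)+n/s\big).\tag{6}$$
*Then*
$$\limsup\overline{\mathrm{FDR}}_n(\varphi^\ell)\le\frac\Lambda{1+\Lambda},\qquad \limsup\overline{\mathrm{FDR}}_n(\varphi^q)\le\max\Big\{t,\frac\Lambda{1+\Lambda}\Big\}.$$
*Under (SV), condition (6) holds whenever $\limsup F(s/n)/F(1/n)\le1+\Lambda$.*

**Proposition 2.** *In (a) and (b), let $\theta$ have $k\le s$ entries equal to $\mu=\mu_n$ and all others zero. Let $x\to0$ satisfy $nx\to\infty$ and $k=o(nF(x))$, and let $J,A\ge0$ be constants.*

*(a) Write $u=u(x)$. Then $P(T\ge x)\to1$ provided that*
$$\limsup\frac u{F(x)}\int_x^1f^2\le J,\qquad \liminf\frac k{nF(x)}\int\frac{fh_\mu}{1+uf}>1+J.$$

*(b) Both procedures have $\liminf\mathrm{FDR}(\theta,\varphi)\ge1/(1+A)$ provided that*
$$\limsup\frac{\int_x^1f^2}{\tau f(x)F(x)}\le J,\qquad \limsup\frac{kH_\mu(x)}{nx}\le A,\qquad \liminf\frac{k\int_x^1fh_\mu}{nF(x)}>1+(1+A)J.$$

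*(c) Assume (SV). If, for each $n$, the slab is unbounded and $\sup_\mu H_\mu(x)=1$ for all $x>0$, then $\liminf\overline{\mathrm{FDR}}_n(\varphi^q)\ge t$.*

### 5.5. Properties of the two models

Consider the Student model with $\nu\ge3$. Let $g_0$ and $g$ be the densities of $|X_i|$ under the null and under the slab, with upper tails $\overline G_0$ and $\overline G$. If $x=\overline G_0(y)$, then
$$f(x)=g(y)/g_0(y),\qquad F(x)=\overline G(y).$$
We write $L_\mu(y)=h_\mu(x)$ and $B(y)=y^2/(\nu+y^2)$. By symmetry we take $\mu\ge0$.

**The null.** The density $g_0(y)$ is proportional to $(1+y^2/\nu)^{-(\nu+1)/2}$, and $g_0(1)$ is bounded above and below uniformly in $\nu$. We have
$$\frac1\nu\Big(1+\frac{y^2}\nu\Big)^{-\nu/2}\le\overline G_0(y)\le\Big(1+\frac{y^2}\nu\Big)^{-\nu/2},\tag{7}$$
$$2\overline\Phi(y)\le\overline G_0(y)\le(y^{-2}+\nu^{-1})\,y\,g_0(y).\tag{8}$$

For (7), note that $1-B(|X_i|)$ has the Beta$(\nu/2,1/2)$ law. This law is stochastically larger than Beta$(\nu/2,1)$, and its density at $b$ is at least $b^{\nu/2-1}/2$.

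The first bound in (8) is Jensen's inequality. For the second, the right-hand side vanishes at infinity and has derivative $-(1+y^{-2})g_0(y)$.

**The likelihood ratio.** The statistic $X_i$ is a function of the direction of a $\mathcal N(\mu e_1,I_{\nu+1})$ vector. Under the null, the norm $\chi_{\nu+1}$ of this vector is independent of its direction. Averaging the Gaussian likelihood ratio over the norm and the sign gives
$$L_\mu(y)=e^{-\mu^2/2}E\cosh\big(\mu\sqrt{B(y)}\,\chi_{\nu+1}\big)=e^{-\mu^2(1-B(y))/2}M\big(\mu\sqrt{B(y)}\big),$$
where $M(\mu)=E|\mu+Z|^\nu/E|Z|^\nu$. Thus $L_\mu(y)$ increases to $M(\mu)$ as $y\to\infty$. By the Jensen and Minkowski inequalities,
$$\mu/\|Z\|_\nu\le M(\mu)^{1/\nu}\le1+\mu/\|Z\|_\nu.\tag{9}$$
Stirling's formula gives $\|Z\|_\nu\sim\sqrt{\nu/e}$ as $\nu\to\infty$.

The function $M$ is increasing, and $M(b\mu)\ge b^\nu M(\mu)$ for $b\in[0,1]$ by Jensen's inequality. Hence, for $v\le y$,
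$$B(y)^{\nu/2}\le\frac{L_\mu(y)}{M(\mu)}\,e^{\mu^2(1-B(y))/2}\le1,\qquad \frac{L_\mu(v)}{L_\mu(y)}\le e^{-\mu^2(B(y)-B(v))/2}.\tag{10}$$

Also, $\log L_\mu$ is a convex function of $\sqrt B$ that is nonpositive at $0$. So $\log L_\mu(v)\le\sqrt{B(v)/B(y)}\,\log L_\mu(y)$. When $L_\mu(y)\ge1$, the inequality $1-\sqrt b\ge(1-b)/2$ then yields
$$\frac{L_\mu(v)}{L_\mu(y)}\le\exp\Big\{-\frac12\Big(1-\frac{v^2}{y^2}\Big)\frac\nu{\nu+v^2}\log L_\mu(y)\Big\}.\tag{11}$$

**The slabs.** Both (QC) and (JZS) have the form $\mu\mid U\sim\mathcal N(0,U^{-2}-1)$, where $U\in(0,1)$ has a nonincreasing density $\pi$. For (JZS), with $\lambda^2=\nu+1$,
$$\pi(u)=2\lambda\,(1-u^2)^{-3/2}\,\phi\big(\lambda u/\sqrt{1-u^2}\big),$$
which is nonincreasing because $\lambda^2\ge3$. In both cases $1\le\pi(0)\le\sqrt{\nu+1}$, and $\pi(u)/\pi(0)\to1$ when $u=o(\nu^{-1/2})$.

Under the slab, $X_i$ has the law of $X^0/U$, where $X^0$ is central Student and independent of $U$. Therefore $y^2g(y)=E\big[|X^0|\,\pi(|X^0|/y)\big]$, which is nondecreasing in $y$. For $v\le y$ it follows that
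$$v^2g(v)\le y^2g(y)\le y\overline G(y)\le\pi(0)E|X^0|.\tag{12}$$
Since $E|X^0|\ge E|Z|$ and $E(X^0)^2\le3$, the four terms in (12) are asymptotically equivalent when $v/\sqrt\nu\to\infty$.

**Saturation.** In both models, $|X_i|$ is stochastically increasing in $|\mu|$.

For the Student model with fixed $\nu$, (7) and (9) show that $xM(\mu)\to0$ means $\mu/y\to0$, and that $xM(\mu)\to\infty$ implies $y/\mu\to0$. The first part of (2) then follows from (10), and the second is immediate.

In the Laplace model, $x=e^{-y}$. The likelihood ratio equals $e^{y-\mu}\cosh y$ for $y\le\mu$ and $\cosh\mu$ for $y\ge\mu$, which gives monotonicity and (2).

## 6. Proof of the main results

### 6.1. Heuristic

This paragraph is only a guide. Under (SV), when the threshold is near $x$, the nulls contribute about $-nF(x)$ to the score. Very strong signals can balance this term, and they produce an FDR of $t$ for $\varphi^q$, as explained in [7].

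With bounded likelihood ratios there is a second way to balance it. Suppose that the signals add a constant $b$ to the average density of the $p$-values on $(0,x')$, with $x'\gg x$. They contribute about $nb(F(x')-F(x))$. The score then vanishes when $1/(1+b)=1-F(x)/F(x')$. Here $1/(1+b)$ is the FDP, and the level $t$ has disappeared.

### 6.2. Proof of Proposition 1

We start with the last assertion. Let $x'=\max(x,s/n)$. By monotonicity,
$$\int_x^1fh_\mu\le h_\mu(x)\big(F(x')-F(x)\big)+f(x').$$
Here $F(x')\le(1+\Lambda+o(1))F(x)$ and $f(x')=\eta(x')F(x')/x'=o(F(x)n/s)$. This gives (6).

For the main assertion, put $\tau_\varphi=\tau$ for $\varphi^q$ and $\tau_\varphi=0$ for $\varphi^\ell$. Let $\Lambda'=\max(\tau_\varphi,\Lambda)$ and $\bar\alpha=\Lambda'/(1+\Lambda')$. We must show that $\mathrm{FDR}(\theta,\varphi)\le\bar\alpha+o(1)$. Define
$$b(x)=\frac1n\sum_{i:\theta_i\ne0}h_{\theta_i}(x),\qquad\text{so that}\qquad r(x)\ge n_0/n+b(x).$$
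By Lemmas 1 and 3, there is a sequence $\bar x\to0$, with $\bar x\ge n^{-1/2}$, such that $T\le\bar x$ with high probability.

**Step 1: an inequality from the score.** We claim that there is a sequence $\varepsilon_n\to0$ with the following property. With high probability, if $nT\ge\varepsilon_n$, then for all $x\in[1/n,\bar x]$ and $x'\in(0,x]$,
$$(\tau_\varphi+\varepsilon_n)\frac{R(x')}{n\min(T,x)}\ge1-\Lambda b(x)-\varepsilon_n\,r(x)\frac x{x'}.\tag{13}$$

Let $Y(x)=\sum_if(p_i)\mathbf 1\{p_i>x\}$. Summing (6) over the signals gives, uniformly on $[1/n,\bar x]$,
$$EY(x)\le n-nF(x)\{1-\Lambda b(x)-o(r(x))\}.$$
Integration by parts gives
$$Y(x)-EY(x)=-f(x)(R-\rho)(x)+\int_x^1(R-\rho)\,d(-f).$$
For $p\ge x\ge1/n$ we have $1\le\rho(p)\le\rho(x)p/x$. Lemma 2, a second integration by parts and Lemma 3 therefore yield, uniformly on $[1/n,\bar x]$,
$$|Y(x)-EY(x)|\le O_P(1)\,\rho(x)^{3/4}\Big\{2f(x)+x^{-3/4}\int_x^1p^{-1/4}f(p)\,dp\Big\}=o_P\big(nF(x)r(x)\big).$$

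If $\hat w=1/n$, then (3) and the concavity of $F$ give $nT=O(F(1/n))=o(1)$. Choosing $\varepsilon_n$ large enough excludes this case.

Otherwise the score is nonnegative at $w=w(\min(T,x))\le\hat w$. Using $\beta_w\le\min\{f-1,1/w\}$, we obtain
$$n\le(1+1/w)R(x')+f(x')R(x)+Y(x).$$
By the definition of $w(\cdot)$, (SV) and $\hat w=o_P(1)$,
$$1+\frac1w\le(\tau_\varphi+o_P(1))\frac{F(x)}{\min(T,x)},\qquad f(x')\le o(1)\frac{F(x)}{x'}.$$
Also $R(x)=O_P(\rho(x))$ uniformly. Dividing by $nF(x)$ proves (13).

Fix $K=K_n\to\infty$ with $K^5\varepsilon_n\to0$ and $K\le\sqrt n$.

**Step 2: thresholds $T\ge K/n$.** Apply (13) with $x=T$ and $x'=T/K$. Write $r=r(T)$ and $b=b(T)$. By concavity,
$$\rho(x')\le\rho(T)-(T-x')(n_0+nb).$$
Lemma 2 then gives $R(x')/(nT)\le r-n_0/n-b+o_P(r)$. Hence
$$1\le\tau_\varphi(r-n_0/n-b)+\Lambda b+o_P(r)\le\Lambda'(r-1)+o_P(r).$$
Thus $1/r\le\bar\alpha+o_P(1)$. By (5),
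$$E\big[\mathrm{FDP}\,\mathbf 1\{T\ge K/n\}\big]\le\bar\alpha\,P(T\ge K/n)+o(1).\tag{14}$$

**Step 3: thresholds $T<K/n$.** Now let $x=K/n$, $x'=1/(Kn)$ and $\mathcal E=\{x'\le T<x\}$. Since $P(V(x')>0)\le1/K$, the event $T<x'$ contributes $o(1)$ to the FDR. In view of (14), it remains to prove that
$$E[\mathrm{FDP}\,\mathbf 1_{\mathcal E}]\le\bar\alpha\,P(T<x)+o(1).\tag{15}$$

If $r(x)\ge K^3$, then $\rho(x')\ge K^2$. On $\mathcal E$ we then have $\mathrm{FDP}\le V(x)/R(x')=O_P(1/K)$. We may therefore assume that $r(x)<K^3$, and that $b(x)\to b\in[0,\infty]$.

The number of rejections need not be large here, so we use exchangeability, in the spirit of [15]. Independently for each $i$ with $p_i\le x$, declare $i$ *flat* with probability $h_{\theta_i}(x)/h_{\theta_i}(p_i)$. Every null with $p_i\le x$ is flat. Given the set of flat indices and all other $p$-values, the flat $p$-values are independent and uniform on $(0,x]$.

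Let $N(y)$ count the flat $p$-values in $(0,y]$. By Chebyshev's inequality, $V(x)/K\to1$ and $N(x)/K\to1+b$ in probability. Because $T$ is a symmetric function of the $p$-values,
$$E[\mathrm{FDP}\,\mathbf 1_{\mathcal E}]=E\Big[\frac{V(x)}{N(x)}\frac{N(T)}{R(T)}\mathbf 1_{\mathcal E}\Big]=\frac1{1+b}E\Big[\frac{N(T)}{R(T)}\mathbf 1_{\mathcal E}\Big]+o(1).\tag{16}$$
If $b=\infty$ or $\Lambda b\ge1$, then $1/(1+b)\le\bar\alpha$, and (15) follows.

Suppose finally that $b<\infty$ and $\Lambda b<1$. Let $k$ be the number of non-flat $p$-values in $(0,x']$. Since $EN(x')\to0$, we have $R(x')=k$ with high probability. Then (13) shows that, with high probability on $\{T\ge x'\}$,
$$n\min(T,x)\le\lambda_nk,\qquad\text{where}\quad\lambda_n=\frac{\tau_\varphi+\varepsilon_n}{1-\Lambda b(x)-K^5\varepsilon_n}\to\lambda=\frac{\tau_\varphi}{1-\Lambda b}.\tag{17}$$
So, with high probability on $\mathcal E$,
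$$\frac{N(T)}{R(T)}\le D:=\frac{N(y)}{N(y)+k},\qquad y=\min(x,\lambda_nk/n).$$

Given $(N(x),k)$, the variable $N(y)$ is binomial with mean at most $\lambda_nkN(x)/K$. Put $d=\lambda(1+b)/\{1+\lambda(1+b)\}$. We split according to the size of $k$.

* By Jensen's inequality, $E[D\,\mathbf 1\{k\le\sqrt K\}]\le d\,P(k\le\sqrt K)+o(1)$. By (17), $P(k\le\sqrt K,\ T\ge x)\to0$.
* On $\{k>\sqrt K\}$, Chebyshev's inequality gives $D\le d+o_P(1)$.

Adding the two parts gives $E[D\,\mathbf 1_{\mathcal E}]\le d\,P(T<x)+o(1)$. If $\tau_\varphi=0$, then $d=0$. Otherwise
$$\frac{1+b}d=1+b+\frac{1-\Lambda b}\tau\ge1+\frac{\Lambda b}{\Lambda'}+\frac{1-\Lambda b}{\Lambda'}=\frac1{\bar\alpha}.$$
Together with (16), this proves (15). ∎

### 6.3. Proof of Proposition 2

(a) Let $\psi=f/(1+uf)$ and $w=w(x)$. Since $(1-w)\beta_w\ge\psi-1$, it suffices to show that $\sum_i\psi(p_i)>n$ with high probability. By (3), $nF(x)u\to\infty$.

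We have $f-uf^2\le\psi\le f$. Hence the sum of $\psi(p_i)\mathbf 1\{p_i>x\}$ over the nulls has mean at least
$$n-k-nF(x)(1+J+o(1)).$$
Its variance is at most $n\int_x^1f^2=O(nF(x)/u)=o(n^2F(x)^2)$.

The sum over the signals has mean $Q\ge(1+J+c)nF(x)$. Its terms lie in $[0,1/u]$, so its variance is at most $Q/u=o(Q^2)$. Chebyshev's inequality and $k=o(nF(x))$ complete the proof.

(b) We have $\psi\ge(f-uf^2)\mathbf 1_{(x,1)}$, and $h_\mu\le H_\mu(x)/x$ on $(x,1)$. So the conditions of (a) hold for $\varphi^\ell$, and $T\ge x$ with high probability for both procedures. On this event $r(T)\le r(x)\le1+A+o(1)$, and (5) applies.

(c) Fix $c\in(0,1)$, and take $k=s$ and $x=c\tau s/n$. Lemma 3 gives $k=o(nF(x))$ and allows $J=0$. Choose $\mu$ so that $u\int\psi h_\mu\to1$. Then $k\int\psi h_\mu/(nF(x))\to1/c>1$, so $T\ge x$ with high probability by (a). Since $r(x)\le1+1/(c\tau)$, (5) gives $\liminf\mathrm{FDR}\ge c\tau/(1+c\tau)$. Let $c\uparrow1$. ∎

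### 6.4. Proof of Theorem 1

We may assume that $z_n\to z\in[0,\infty]$, and that $\nu$ is constant or tends to infinity. Put
$$\Lambda(\zeta)=\int_1^\infty e^{-\zeta^2(\omega^2-1)/2}\,d\omega=\frac{\overline\Phi(\zeta)}{\zeta\phi(\zeta)}.$$
This function is decreasing, $\Lambda(\zeta)\le C/\zeta$, and $\Psi=\Lambda/(1+\Lambda)$.

#### 6.4.1. Upper bounds

There is nothing to prove if $z=0$. Let $z>0$, which forces $\nu\to\infty$.

If $x=\overline G_0(y)\to0$, then $y\to\infty$ by (8). By (8) and (12), $\eta(x)\le y^{-2}+\nu^{-1}$, so (SV) holds. By (12), $F(x)\le C\pi(0)/y$. This gives $F(1/n)\to0$ for (QC). It also does so for (JZS), because (7) and $\nu=o(\log n)$ give $y/\sqrt\nu\to\infty$ at $x=1/n$.

Fix $0<z'<z''<z$. We verify (6) with the constant $\Lambda(z')$. Proposition 1 and $z'\uparrow z$ then give the upper bounds.

Let $x=\overline G_0(y)\to0$ with $nx\ge1$. By (7), $y^2\le\nu(n^{2/\nu}-1)\le2n^{2/\nu}\log n$. Thus
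$$y\le\sqrt\nu\,n^{1/\nu}\qquad\text{and}\qquad y=n^{o(1)}.$$
Write $L=L_\mu$. The left-hand side of (6) is $I=\int_0^ygL/\overline G(y)$.

If $L(y)\le\sqrt{n/s}$, then $I\le L(y)/F(x)=o(n/s)$ by Lemma 3 and (1). Assume from now on that $L(y)>\sqrt{n/s}\ge n^{(1-\upsilon)/2}$.

Since $g/g_0$ is increasing, $\int_0^1g\le g(1)/g_0(1)$. Using (12) and substituting $v=y/\omega$, we get
$$I\le CyL(1)+\int_1^yL(y/\omega)\,d\omega.$$
By (11), $yL(1)\le yL(y)^{3/4}=o(L(y))$.

Fix a constant $K$ with $z''/(1+K^{-2})\ge z'$. Where $y/\omega\le K\sqrt\nu$, (11) gives
$$L(y/\omega)\le L(y)\,n^{-c(1-\omega^{-2})},\qquad c=c(K,\upsilon)>0.$$
This range contributes $o(L(y))$: use dominated convergence for $\omega\le2$, and $y=n^{o(1)}$ for $\omega>2$. If $y/\sqrt\nu$ is bounded, a large $K$ covers the whole range, and (6) holds.

Suppose that $y/\sqrt\nu\to\infty$, so that $n^{1/\nu}\to\infty$. Where $y/\omega>K\sqrt\nu$,
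$$B(y)-B(y/\omega)\ge\frac{\nu(\omega^2-1)}{y^2(1+K^{-2})^2}.$$
With $\zeta=\mu\sqrt\nu/y$, the second bound in (10) now gives
$$I\le L(y)\Big\{\Lambda\Big(\frac\zeta{1+K^{-2}}\Big)+o(1)\Big\}.\tag{18}$$
If $\zeta\ge z''$, this proves (6).

If $\zeta<z''$, (18) gives $I\le CM(\mu)/\zeta$. We have $M(\mu)^{1/\nu}\ge L(y)^{1/\nu}\to\infty$, so $M(\mu)^{1/\nu}\sim\mu/\sqrt{\nu/e}$ by (9). Since $\mu\le\zeta n^{1/\nu}$,
$$\big(sM(\mu)/n\big)^{1/\nu}\le(1+o(1))\,\zeta/z_n.$$
Consequently
$$\frac snI\le\frac C{z_n}\Big\{(1+o(1))\frac{z''}{z_n}\Big\}^{\nu-1}\to0,$$
and (6) holds in this case too.

#### 6.4.2. Lower bounds

If $z>0$, Proposition 2(c) gives the lower bound $t$ for $\varphi^q$. Here $f$ is unbounded by (12). It remains to prove the lower bound $\Psi(z)$ for both procedures when $z<\infty$.

In that case $s^{1/\nu}\to\infty$, and so $(n/s)^{1/\nu}\to\infty$ by (1). Fix $\zeta>z$ and $A_0>0$. Take $s$ signals equal to $\mu$, and define $\mu$, $y$ and $x$ by
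$$M(\mu)=A_0n/s,\qquad y=\mu\sqrt\nu/\zeta,\qquad x=\overline G_0(y).$$
By (9), $\mu\sim\|Z\|_\nu(A_0n/s)^{1/\nu}$. In particular $y/\nu\to\infty$ and $x\to0$. We check the conditions of Proposition 2(b).

*Size of $x$.* By (7),
$$(nx)^{1/\nu}\ge(1+o(1))\,(\nu A_0)^{-1/\nu}\,\zeta\,s^{1/\nu}/\|Z\|_\nu.$$
The right-hand side tends to infinity if $\nu$ is constant, and to $\zeta/z\in(1,\infty]$ if $\nu\to\infty$. So $nx\to\infty$. By the equivalence in (12), $1/F(x)\le Cy\le C\nu(n/s)^{1/\nu}=o(n/s)$.

*The signal term.* By (10), for each fixed $\omega>0$,
$$L_\mu(y/\omega)/M(\mu)\to e^{-\zeta^2\omega^2/2}.\tag{19}$$
The substitution $v=y/\omega$, the equivalence in (12) and Fatou's lemma give
$$\liminf\frac{s\int_x^1fh_\mu}{nF(x)}=\liminf A_0\int_1^\infty\frac{(y/\omega)^2g(y/\omega)}{y\overline G(y)}\,\frac{L_\mu(y/\omega)}{M(\mu)}\,d\omega\ge A_0e^{-\zeta^2/2}\Lambda(\zeta).\tag{20}$$

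*The constant $J$.* By (12), $g(v)^2\le y^3g(y)\overline G(y)/v^4$ for $v\le y$. Also $\int_0^1g^2/g_0\le g(1)^2/g_0(1)^2$. Hence
$$\frac{\int_x^1f^2}{f(x)F(x)}\le Cy^3\frac{g_0(y)}{g_0(1)}+\int_1^y\frac{y^3}{v^4}\frac{g_0(y)}{g_0(v)}\,dv.$$
Let $\sigma=\sqrt\nu/y\to0$. Then $g_0(y)/g_0(v)\le\min(1,v^2/y^2+\sigma^2)^{(\nu+1)/2}$. The first term and the range $v\le\sqrt\nu$ together contribute at most
$$Cy^3(2\sigma^2)^{(\nu+1)/2}=4C\sigma\nu^{3/2}(2\sigma^2)^{(\nu-3)/2}\to0.$$
The range $v\ge\sqrt\nu$ contributes at most $4\int_0^1\min(1,\xi^2+\sigma^2)^{(\nu-3)/2}\,d\xi$. So we may always take $J=4/\tau$, and we may take $J=0$ if $\nu\to\infty$.

*Conclusion for constant $\nu$.* Here $z=0$. We may take $A=A_0$, because $h_\mu\le M(\mu)$. For small enough $\zeta$, the bound (20) exceeds $1+4(1+A_0)/\tau$. Hence $\liminf\mathrm{FDR}\ge1/(1+A_0)$. Let $A_0\downarrow0$.

*Conclusion for $\nu\to\infty$.* For fixed $c>1$,
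$$\frac{H_\mu(x)}x\le L_\mu(cy)+M(\mu)\frac{\overline G_0(cy)}{\overline G_0(y)}.$$
By (7), the last ratio is at most $\nu(c+o(1))^{-\nu}\to0$. Using (19) and letting $c\downarrow1$, we may take $A=A_0e^{-\zeta^2/2}$. By (20), Proposition 2(b) applies whenever $A\Lambda(\zeta)>1$. Letting $A\downarrow1/\Lambda(\zeta)$ gives the lower bound $\Psi(\zeta)$. Finally let $\zeta\downarrow z$. ∎

### 6.5. Proof of Theorem 2

We use Karamata's theorem [6, Section 1.5.6]. For an integrable $f$ that is regularly varying with index $-1$ at $0$, it states that $F$ is slowly varying, $\eta(x)\to0$, and $\int_x^1f^2\sim xf(x)^2$ as $x\to0$. In particular (SV) holds.

We may assume that $F(s/n)/F(1/n)\to1+\Lambda$ with $\Lambda\in[0,\infty]$. The upper bounds follow from Proposition 1 if $\Lambda<\infty$, and are trivial otherwise. In a saturating model, Proposition 2(c) gives the lower bound $t$ for $\varphi^q$.

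Let $\Lambda>0$ and $A>1/\Lambda$. Take $s$ signals with $M(\mu)=An/s$. Choose $K\to\infty$ so slowly that
$$K^2\le s,\qquad F(K/n)\sim F(1/n),\qquad F(s/(Kn))\sim F(s/n).$$
Put $x=K/n$. By (2),
$$\frac{s\int_x^1fh_\mu}{nF(x)}\ge(1-o(1))\,A\,\frac{F(s/(Kn))-F(x)}{F(x)}\to A\Lambda>1.$$
Also $s=o(nF(x))$ by Lemma 3, and $\int_x^1f^2/(f(x)F(x))\sim\eta(x)\to0$. Proposition 2(b) with $J=0$ gives $\liminf\mathrm{FDR}\ge1/(1+A)$. Let $A\downarrow1/\Lambda$. ∎

### 6.6. Proof of Theorem 3

#### 6.6.1. Part (i)

The slab has no regularity beyond the definition in Section 2.3, so we first record two general facts. Let $\bar w=(1-t)/2$.

*First, if $w=w(x)\le\bar w$, then*
$$w\tilde m(w)\ge cx.\tag{21}$$
Indeed, $w\tilde m(w)$ is the integral of $\xi^2/(1+\xi)$ at $\xi=w(f-1)$, and this function of $\xi$ is convex and nonnegative. By (3), the average of $w(f-1)$ over $(0,x)$ is at least $(1-w)/\tau-w\ge(1-t)/(2t)$. Jensen's inequality on $(0,x)$ gives (21).

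*Second, suppose also that $nx\to\infty$.* Take $k\le s$ signals equal to $\mu$, and put $Q=k\int\beta_w^+h_\mu$, where $\beta_w^+$ is the positive part of $\beta_w$. Then
$$\mathcal S(w)=Q-n\tilde m(w)+o_P\big(Q+n\tilde m(w)\big)-\Xi,\qquad0\le\Xi\le2k.\tag{22}$$
Here $\Xi$ is the sum of the negative parts over the signals. By (4), the remaining terms have total variance at most $(2n\tilde m(w)+Q)/w$. This proves (22), because $nw\tilde m(w)\to\infty$ by (21).

Now set
$$a=(1-\epsilon)a_n^*,\qquad\varrho=(\log s)^{1+\epsilon},\qquad\delta=(\log s)^{-\epsilon/2},\qquad v_j=\varrho^j/n.$$
Let $j_*$ be the largest integer with $\varrho^{j_*+1}\le s$, and write $v_*=v_{j_*}$. Then
$$j_*\sim\frac{\log s}{(1+\epsilon)\log\log s},\qquad\frac s{n\varrho^2}<v_*\le\frac s{n\varrho}.$$
Let $w_1=w(v_1)$. For $2\le j\le j_*$, let
$$w_j=w(\delta v_j)\ge w_1,\qquad\Gamma_j=\frac1{\tilde m(w_j)}\int_0^{v_j}\beta_{w_j}^+.$$

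**Step 1: reduction to one scale.** It suffices to find, along a subsequence, $j\in\{2,\dots,j_*\}$ such that either $w_j>\bar w$ or $\limsup a\Gamma_j<1$.

To see this, take $k=\lfloor anv_j\rfloor$ signals with $M(\mu)=an/k$. Then $\log s\le k\le s$, and $M(\mu)v_j\ge1$ with $M(\mu)v_j\to1$.

If $w_j>\bar w$, then $\hat w<w_j$ with high probability by Lemma 1. Otherwise, since $\beta_{w_j}^+$ is nonincreasing and the density $h_\mu$ is at most $M(\mu)$,
$$Q\le kM(\mu)\int_0^{1/M(\mu)}\beta_{w_j}^+\le a\Gamma_j\,n\tilde m(w_j).$$
By (22), $\mathcal S(w_j)<0$ with high probability. As $nw_j\to\infty$ by (3), we again get $\hat w<w_j$.

In both cases $T<\delta v_j$ with high probability. Hence $\mathrm{FNR}\ge1-M(\mu)\delta v_j-o(1)\to1$.

We may now assume that all the $w_j$ are at most $\bar w$. Put $I(v)=\int_0^v\beta_{w_1}^+$.

**Step 2: slabs with little mass near zero.** Suppose that $I(v_*)\le v_*^{3/4}$. By (4) and (21), $\tilde m(w_{j_*})^2\ge c\delta v_*$. Hence $a\Gamma_{j_*}\le Ca\delta^{-1/2}v_*^{1/4}$. This tends to zero because $v_*\le n^{\upsilon-1}$, and Step 1 applies.

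We may therefore assume that $I(v_*)>v_*^{3/4}$. Then $s/n\le\varrho^2v_*=o(I(v_*))$.

**Step 3: the constraint imposed by FDR control.** We claim that
$$\limsup\frac{I(v_*)}{\tilde m(w_1)}\le\frac\alpha{1-\alpha}.\tag{23}$$
Otherwise there is $A<(1-\alpha)/\alpha$ with $\liminf AI(v_*)/\tilde m(w_1)>1$ along a subsequence.

Take $s$ signals with $M(\mu)=An/s$. Since $v_*M(\mu)\to0$, (2) gives $Q\ge(1-o(1))AnI(v_*)$ at $w=w_1$. In particular $s=o(Q)$. By (22), $\mathcal S(w_1)>0$, and so $T\ge v_1$, with high probability. As $r\le1+A$, (5) gives $\liminf\mathrm{FDR}\ge1/(1+A)>\alpha$. This contradicts the hypothesis and proves (23).

**Step 4: choice of the scale.** Let $W(v)=\tilde m(w_1)+I(v)$. By (23), $W(v_*)/W(v_1)\le1/(1-\alpha)+o(1)$. So there is $j\in\{2,\dots,j_*\}$ with
$$d:=\log\frac{W(v_j)}{W(v_{j-1})}\le\frac{\log\frac1{1-\alpha}+o(1)}{j_*-1}=\frac{1+\epsilon+o(1)}{a_n^*}.$$
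Since $\beta_{w_1}-\beta_{w_j}\ge\beta_{w_1}^+-\beta_{w_j}^+\ge0$, we have
$$\tilde m(w_j)-\tilde m(w_1)\ge I(v_j)-\Gamma_j\tilde m(w_j).$$
Equivalently, $W(v_j)\le(1+\Gamma_j)\tilde m(w_j)$.

Bound $\beta_{w_j}^+$ by $1/w_j$ on $(0,v_{j-1})$ and by $\beta_{w_1}^+$ on $(v_{j-1},v_j)$. This gives
$$\Gamma_j\tilde m(w_j)\le\frac{v_{j-1}}{w_j}+W(v_j)-W(v_{j-1})\le\frac{v_{j-1}}{w_j}+d\,W(v_j).$$
With (21), we obtain
$$\Gamma_j\le\frac C{\delta\varrho}+d(1+\Gamma_j).$$
Now $a/(\delta\varrho)\to0$ and $d\to0$. Hence $\limsup a\Gamma_j\le(1-\epsilon)(1+\epsilon)<1$, and Step 1 applies. ∎

#### 6.6.2. Part (ii)

Write $\kappa=\kappa_n$, $l=\log(1/x)$ and $\eta_*=1/\{(3+l)\log(3+l)\}$. Then $\eta=\kappa+\eta_*$ and $f=\eta F/x$. Differentiating in $l$ gives
$$\frac{d\log f}{dl}\ge1-\kappa-\frac1{3+l}-2\eta_*\ge\frac23-\frac2{3\log3}-\kappa.$$
This is positive for $0\le\kappa\le1/20$. So $F_*$ is a slab, and so is $F_n$ for large $n$.

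Condition (SV) holds and $F(1/n)\to0$. By (1),
$$F(s/n)/F(1/n)\sim s^\kappa=1/(1-\alpha).$$
Proposition 1 gives the FDR bound.

We turn to the FNR. Decreasing the $p$-values increases the score, and hence $T$. By stochastic monotonicity, it suffices to consider $k\in[\log s,s]$ signals equal to $\mu$, where $M(\mu)=an/k$ and $a=(1+\epsilon)a_n^*$.

Choose $K\to\infty$ with $\log K=o(\log\log s)$, and put
$$x=K/M(\mu),\qquad x_1=K\kappa x,\qquad x_2=x/K^2.$$
Then $nx=Kk/a\to\infty$ and $x\le n^{\upsilon-1}$. Therefore $\eta\sim\kappa$ uniformly on $(0,x]$. With $u=x/(\tau F(x))$, it follows that
$$uf(x_1)=O(1/K),\qquad1\ge\frac{F(x_1)}{F(x)}\ge(K\kappa)^{2\kappa}\to1.$$
By (2), $h_\mu(x_2)\sim M(\mu)$. Since $f(p)\ge\kappa F(x_1)/p$ for $p\ge x_1$,
$$\frac k{nF(x)}\int\frac{fh_\mu}{1+uf}\ge(1-o(1))\frac a{F(x)}\int_{x_1}^{x_2}f\ge(1-o(1))\,a\kappa\log\frac1{K^3\kappa}\to1+\epsilon.$$

Lemma 3 gives $k=o(nF(x))$ and allows $J=0$. By Proposition 2(a), $T\ge x$ with high probability. Finally $xM(\mu)=K\to\infty$, so (2) gives $\mathrm{FNR}\le1-H_\mu(x)+o(1)\to0$. ∎

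## References

[1] K. Abraham, I. Castillo and É. Roquain. Empirical Bayes cumulative ℓ-value multiple testing procedure for sparse sequences. *Electron. J. Stat.* 16 (2022). arXiv:2102.00929.

[2] K. Abraham, I. Castillo and É. Roquain. Sharp multiple testing boundary for sparse sequences. *Ann. Statist.* 52 (2024). arXiv:2109.13601.

[3] S. Banerjee, I. Castillo and F. Villers. Multiple testing with the horseshoe. arXiv:2606.30375 (2026).

[4] H. Battey, P. McCullagh and D. Xiang. Non-standard boundary behaviour in two-component mixture models. arXiv:2407.20162.

[5] Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* 57 (1995).

[6] N. H. Bingham, C. M. Goldie and J. L. Teugels. *Regular Variation.* Cambridge University Press, 1987.

[7] I. Castillo and É. Roquain. On spike and slab empirical Bayes multiple testing. *Ann. Statist.* 48 (2020). arXiv:1808.09748.

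[8] Z. Chi. On the performance of FDR control: constraints and a partial solution. *Ann. Statist.* 35 (2007). arXiv:0710.3287.

[9] N. Ignatiadis and É. Roquain. Empirical Bayes prepivoting under group invariance: false discovery rate control and moderated t-tests. arXiv:2609.26764 (2026).

[10] I. M. Johnstone and B. W. Silverman. Needles and straw in haystacks: empirical Bayes estimates of possibly sparse sequences. *Ann. Statist.* 32 (2004).

[11] M. Lu and M. Stephens. Empirical Bayes estimation of normal means, accounting for uncertainty in estimated standard errors. arXiv:1901.10679 (2019).

[12] Y.-C. B. Ning. Empirical Bayes large-scale multiple testing for high-dimensional binary outcome data. Preprint (2023).

[13] S. Pounds and S. W. Morris. Estimating the occurrence of false positives and false negatives in microarray studies by approximating and partitioning the empirical distribution of p-values. *Bioinformatics* 19 (2003).

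[14] J. N. Rouder, P. L. Speckman, D. Sun, R. D. Morey and G. Iverson. Bayesian t tests for accepting and rejecting the null hypothesis. *Psychon. Bull. Rev.* 16 (2009).

[15] J. D. Storey. The positive false discovery rate: a Bayesian interpretation and the q-value. *Ann. Statist.* 31 (2003).
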